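# A Sharp Sparsity Threshold for Dimension Selection in Gaussian Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint latent space models explain a network and its node attributes by shared latent positions. Lv, Tang and Zhang (2025) learn the latent dimension $k_0$ with a cumulative ordered spike-and-slab (COSS) prior. Their guarantees need dense networks, while their simulations suggest that attributes can make up for missing edges. We determine exactly how far sparsity can be pushed when the positions, the degree effects and a fixed number $q$ of attributes are Gaussian.

Let $d_n=o(n)$ be the degree scale of a network on $n$ nodes. We give an explicit integer $L=L(k_0,q)$ with the following property. For latent variances below $L^{-1/2}$, dimension $k_0$ can be selected consistently at almost every parameter if and only if $nd_n^L\to\infty$. In particular, the average degree may vanish polynomially. The integer $L$ is determined by the eigenvalues of small trees, through a formula that extends the Ledermann bound of factor analysis, and it grows only logarithmically in $k_0/(q+1)$.

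The lower bound applies to every procedure. The COSS posterior attains it, on average over the prior, when used with a point spike, a truncated slab, fixed stick-breaking parameters and a hierarchical prior on the degree effects.

## 1 Introduction

Relational data usually come with measurements on the individuals involved. Joint latent space models treat both as noisy views of one set of latent positions (Hoff et al., 2002; Zhang et al., 2022). The number $k_0$ of latent coordinates is rarely known.

Lv, Tang and Zhang (2025), henceforth LTZ, infer it with the COSS prior, building on Legramanti et al. (2020) and Loyal and Chen (2025). They show that the posterior dimension is at most a constant multiple of $k_0$ and, under further conditions, at least $k_0$. Their boundedness assumptions force expected degrees of order $n$. Their second simulation study lowers the density and finds that the joint model recovers $k_0$ more often than the network alone. This raises two questions. How sparse can the network be? How many edges is an attribute worth?

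We answer both for independent Gaussian positions, which is the law that the COSS prior assigns to the active columns. We also take the degree effects and attributes to be Gaussian. For latent variances below $L^{-1/2}$ and almost every parameter, the critical degree is $n^{-1/L}$, where $L$ is an explicit integer. For $k_0=3$, the dimension used in the simulations of LTZ, the answer is as follows.

| Number of attributes $q$ | 0 | 1 | 2 | 3 to 6 | 7 or more |
|---|---|---|---|---|---|
| Necessary and sufficient degree | $d_n\gg n^{-1/4}$ | $d_n\gg n^{-1/3}$ | $d_n\gg n^{-1/2}$ | $d_n\gg n^{-1}$ | no condition |

Near these thresholds almost every node is isolated, so the network says nothing about most individual positions. The information lies in small trees. The attributes observed on copies of a tree reveal a matrix-valued rational function at the eigenvalues of that tree, and this function has one pole for each latent dimension.

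To our knowledge, earlier guarantees for selecting the dimension of a low-rank network model require degrees that do not vanish; see Le and Levina (2022) for block models. The closest result with vanishing degrees is that of Atamanchuk et al. (2023). They use triangles to estimate the dimension of a hard-threshold geometric graph when $d_n\gg n^{-1/2}$. That threshold does not depend on the dimension, and their model has no attributes.

Subgraph moment estimators go back to Bickel et al. (2011). Bollobás and Riordan (2011) study tree counts in sparse graphs. Janson (2010) proves asymptotic equivalence of random graphs whose edge probabilities are close. In the pairs of models that we construct, the edge probabilities differ by factors that do not tend to one.

With no network, our formula reduces to the bound of Ledermann (1937), in the form proved by Drton et al. (2007, Theorem 2). Our estimator adapts their use of polynomial invariants.

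We make four contributions under the assumptions above. (1) We compute exactly how many dimensions the trees with at most $\ell$ edges can resolve. (2) We construct fixed models of different dimensions that are asymptotically indistinguishable in total variation below the threshold. (3) We attain the threshold with a moment estimator and, in a prior-averaged sense, with the COSS posterior. (4) We show that the dimension penalty used in the theory of LTZ makes this posterior select dimension zero whenever $d_n=o(\log n)$ and the latent variances are below one.

Section 2 gives the model and prior. Section 3 studies small trees, and Section 4 describes the estimator. Section 5 states the main results and Section 6 concludes. All proofs are in the Supplementary Material below.

## 2 The Sparse Joint Latent Space Model

We observe an undirected adjacency matrix $A$ and attributes $Y=(y_1,\dots,y_n)^\top\in\mathbb R^{n\times q}$, with $q\ge0$ fixed. Let $\rho_n\to0$ be a known positive sequence and put $d_n=n\rho_n$. In dimension $j\ge0$, the latent variables are mutually independent, with
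$$
z_i\sim N\big(0,\operatorname{diag}(\theta_1,\dots,\theta_j)\big),\qquad \alpha_i=\tfrac12\log\rho_n+\xi_i,\qquad \xi_i\sim N(\mu,\sigma^2).
$$

**Network Model.** Given the latent variables, edges are independent with $\operatorname{logit}p_{ii'}=\alpha_i+\alpha_{i'}+z_i^\top z_{i'}$. Equivalently,
$$
p_{ii'}=\frac{\rho_nw_{ii'}}{1+\rho_nw_{ii'}},\qquad w_{ii'}=\exp(\xi_i+\xi_{i'}+z_i^\top z_{i'}).
$$
The expected degree is of order $d_n$ when all $\theta_h<1$. Since $\mu$ is unknown, $\rho_n$ fixes only the order of the density.

**Node Attribute Model.** Given the latent variables, $y_i\sim N(\gamma+Bz_i,\Psi)$, independently of each other and of $A$. Here $B$ has columns $b_1,\dots,b_j$, and $\Psi$ is diagonal and positive definite.

The unknown parameter is $\eta=(\mu,\sigma^2,\gamma,\Psi,(\theta_h,b_h)_{h\le j})$, and it does not depend on $n$. For $\bar\theta\in(0,\infty]$, let $\Omega_j(\bar\theta)$ be the open set of parameters with $\sigma^2>0$ and $0<\theta_h<\bar\theta$ for all $h$. We write $P_\eta$ for the law of $(A,Y)$ and use the convention $0^{-1/2}=\infty$. "Almost every" refers to Lebesgue measure.

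We call dimension $k_0$ **selectable** if there are events $S_n$ such that

- $P_\eta(S_n)\to1$ for almost every $\eta\in\Omega_{k_0}(\bar\theta)$, and
- $P_\eta(S_n)\to0$ for each $j\ne k_0$ and almost every $\eta\in\Omega_j(\bar\theta)$.

**Prior.** The COSS prior with truncation level $k$ draws independent variables $v_1\sim\mathrm{Beta}(\kappa,1)$ and $v_2,\dots,v_{k-1}\sim\mathrm{Beta}(a,1)$, and sets $v_k=1$. Given these, column $h$ is independently active with probability $\prod_{l\le h}(1-v_l)$. The number of active columns is $K^*$.

As in the theory of LTZ, inactive columns are zero. Active columns have independent inverse-gamma variances, which we condition to lie in $(0,\bar\theta)$. We keep their Gaussian and inverse-gamma priors on $\gamma$, $B$ and $\Psi$, and give $(\mu,\sigma^2)$ a positive continuous density. Given $K^*=j$, the data then have law $\int P_\eta\,d\Pi_j(\eta)$, where $\Pi_j$ has a positive continuous density on $\Omega_j(\bar\theta)$.

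## 3 The Capacity of Small Trees

### 3.1 What a Tree Reveals

For a graph $H$ on $\{1,\dots,v\}$, define the measure
$$
\nu_H(S)=\mathbb E_\eta\Big[\mathbf 1\{(y_1,\dots,y_v)\in S\}\prod_{ii'\in E(H)}w_{ii'}\Big].
$$
Its total mass is the limiting normalized frequency of $H$. Its shape is the limiting law of the attributes on a copy of $H$.

**Proposition 1 (Subgraph Law).** *Let $A_H=\sum_\lambda\lambda E_\lambda$ be the spectral decomposition of the adjacency matrix of $H$. If $\theta_h\|A_H\|_{\rm op}<1$ for all $h$, then*
$$
\nu_H=t_H\cdot N\Big(\mathbf 1\otimes\gamma,\ \sum_\lambda E_\lambda\otimes F(\lambda)\Big),\qquad F(\lambda)=\Psi+\sum_{h}\frac{b_hb_h^\top}{\theta_h^{-1}-\lambda},
$$
*where*
$$
\log t_H=2\mu|E(H)|+\frac{\sigma^2}2\sum_i\deg(i)^2-\frac12\sum_h\log\det(I-\theta_hA_H).
$$

### 3.2 An Extended Ledermann Bound

Let $\mathcal T_\ell$ be the set of unlabeled trees with at most $\ell$ edges, and let $\Lambda_\ell$ be the set of their eigenvalues. A tree has a symmetric spectrum whose squares sum to twice its number of edges. Hence $\Lambda_\ell\subset[-\sqrt\ell,\sqrt\ell]$ and $|\Lambda_\ell|=2s_\ell+1$, where $s_\ell$ is the number of positive elements.

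Let $\mathcal W_\ell\subset\mathbb R^{\mathcal T_\ell}$ be spanned by the multiplicity vectors $(\operatorname{mult}_T(\lambda))_T$ with $\lambda>0$. Put $M_\ell=\dim\mathcal W_\ell$ and $m_\ell=\max(M_\ell-2,0)$, so that $m_\ell\le s_\ell$.

The Ledermann number $\varphi(q)=\lceil q+\frac12-\sqrt{2q+1/4}\,\rceil$ is the least $t\in\{0,\dots,q\}$ with $\binom{q-t+1}2\le q$. Define the **capacity**
$$
K_\ell(q)=q\,s_\ell+\max\left\{\varphi(q),\ \left\lceil\frac{\binom q2+m_\ell}{q+1}\right\rceil\right\}\tag{1}
$$
and the **critical tree size**
$$
L(k_0,q)=\min\{\ell\ge0:K_\ell(q)>k_0\}.\tag{2}
$$
The first values are below. The column $\ell=0$ is the classical Ledermann bound.

| $\ell$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $s_\ell$ | 0 | 1 | 2 | 5 | 8 | 18 |
| $M_\ell$ | 0 | 1 | 2 | 4 | 6 | 11 |
| $K_\ell(0)$ | 0 | 0 | 0 | 2 | 4 | 9 |
| $K_\ell(1)$ | 0 | 1 | 2 | 6 | 10 | 23 |
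| $K_\ell(2)$ | 1 | 3 | 5 | 11 | 18 | 40 |
| $K_\ell(3)$ | 1 | 4 | 7 | 17 | 26 | 57 |
| $K_\ell(10)$ | 6 | 16 | 26 | 56 | 86 | 186 |

By Proposition 1, the measures $\nu_T$ with $T\in\mathcal T_\ell$ are determined by $\gamma$ and
$$
\Phi_\ell(\eta)=\big((F(\lambda))_{\lambda\in\Lambda_\ell},\ (\log t_T)_{T\in\mathcal T_\ell}\big).
$$
Write $\mathrm{Sym}_q$ for the symmetric $q\times q$ matrices, and set $\mathcal E_\ell=\mathrm{Sym}_q^{\Lambda_\ell}\times\mathcal W_\ell$.

**Proposition 2 (Capacity).** *On $\Omega_j(\ell^{-1/2})$, the map $\Phi_\ell$ takes values in $\mathcal E_\ell$, and its Jacobian has the same rank $r_j$ almost everywhere. If $j\ge K_\ell(q)$, then $r_j=\dim\mathcal E_\ell$. If $j<K_\ell(q)$, then $r_j<r_{j+1}$.*

Counting parameters gives only the second entry of the maximum in (1). The first entry is a separate obstruction, which persists for every $\ell$.

**Proposition 3 (Logarithmic Growth).** *There are absolute constants $c,C>0$ such that, for all $k_0,q\ge0$,*
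$$
c\log\Big(2+\frac{k_0}{q+1}\Big)\le L(k_0,q)+1\le C\log\Big(2+\frac{k_0}{q+1}\Big).
$$

## 4 Dimension Selection from Tree Moments

Fix $\ell$ with $nd_n^\ell\to\infty$, and put $N_n=\min\{n,\,nd_n^\ell,\,1/\rho_n\}$. For $T\in\mathcal T_\ell$ with $v$ vertices and a polynomial $g$, let
$$
U_n(T,g)=\frac{(n-v)!}{n!\,\rho_n^{v-1}}\sum_{i_1,\dots,i_v\text{ distinct}}g(y_{i_1},\dots,y_{i_v})\prod_{ab\in E(T)}A_{i_ai_b}.
$$
Estimate $t_T$ by $U_n(T,1)$. For $\lambda\in\Lambda_\ell$, choose a tree with a unit eigenvector $u$ of eigenvalue $\lambda$. Estimate $F(\lambda)$ by the empirical covariance of $\sum_au_ay_{i_a}$ over the embeddings of that tree in the network. This gives an estimate $\hat\Phi^\circ$ of
$$
\Phi^\circ=\big((F(\lambda))_{\lambda\in\Lambda_\ell},\ (t_T^2)_{T\in\mathcal T_\ell}\big).
$$

We show in Section A.5 that for each $j<K_\ell(q)$ there is a polynomial $f_j$ such that $f_j(\Phi^\circ)$ vanishes in dimension $j$ and is nonzero almost everywhere in every higher dimension. These polynomials play the role of tetrads in factor analysis. Set
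$$
\hat K=\min\{j<K_\ell(q):|f_j(\hat\Phi^\circ)|\le1/\log N_n\},
$$
with $\hat K=K_\ell(q)$ if the set is empty.

## 5 Theoretical Guarantees

Throughout, $\|\cdot\|$ applied to a signed measure is its total variation norm.

### 5.1 A Lower Bound for All Procedures

**Theorem 1 (Indistinguishable Dimensions).** *Let $\ell\ge0$ and $K_\ell(q)\le k_0<j$, and put $\theta_*=1/(6\ell+6)$.*

*(a) Suppose $nd_n^{\ell+1}\to0$. For almost every $\eta\in\Omega_{k_0}(\theta_*)$ there is a fixed $\eta'\in\Omega_j(\theta_*)$, with distinct variances and no zero loading, such that*
$$
\|P_\eta-P_{\eta'}\|\to0 .
$$

*(b) Suppose $\liminf_n nd_n^{\ell+1}<\infty$. For every $\bar\theta\in(0,\infty]$ and all events $S_n$,*
$$
\limsup_n\Big\{\int P_\eta(S_n^c)\,d\Pi_{k_0}(\eta)+\int P_\eta(S_n)\,d\Pi_j(\eta)\Big\}>0 .
$$

The extra dimensions in (a) do not weaken as $n$ grows, and there may be any fixed number of them. Part (b) includes the critical window and the untruncated inverse-gamma slab.

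**Remark 1.** Part (a) extends to any attribute law that depends on $z_i$ through $\gamma+Bz_i$, including the Bernoulli model of LTZ, provided $k_0\ge K_\ell(q)+q$. This is proved in Section A.4.

### 5.2 Attaining the Threshold

**Theorem 2 (Consistency up to the Capacity).** *Suppose $nd_n^\ell\to\infty$. For every $j\ge0$ and almost every $\eta\in\Omega_j(\ell^{-1/2})$,*
$$
P_\eta\big(\hat K=\min\{j,K_\ell(q)\}\big)\to1 .
$$

The bound $\theta_h<\ell^{-1/2}$ is exactly the condition that the star with $\ell$ edges has $t_T<\infty$.

**Theorem 3 (Sharp Threshold).** *Let $L=L(k_0,q)$ and $0<\bar\theta\le L^{-1/2}$. Use the prior of Section 2 with $\kappa$ and $a$ fixed and any truncation levels $k=k_n\ge k_0+2$. The following are equivalent.*

1. *$nd_n^L\to\infty$.*
2. *Dimension $k_0$ is selectable.*
3. *$\displaystyle\int\mathbb E_\eta\big\{\Pr(K^*\ne k_0\mid A,Y)\big\}\,d\Pi_{k_0}(\eta)\to0$.*

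For $L\ge1$, condition 1 says that the expected number of edges is much larger than $n^{1-1/L}$. Attributes help by lowering $L$, so they can save a polynomial factor in the number of edges.

The theory of LTZ takes $\log\kappa\asymp n\log n$ rather than a fixed $\kappa$. That choice cannot reach the threshold.

**Proposition 4 (Failure under a Heavy Penalty).** *Use the prior of Section 2 with $a$ fixed and $\log\kappa\ge cn\log n$ for some $c>0$. If $d_n=o(\log n)$, then $\Pr(K^*=0\mid A,Y)\to1$ in $P_\eta$-probability for every $\eta\in\Omega_{k_0}(1)$.*

## 6 Conclusion

In the Gaussian model with latent variances below $L^{-1/2}$, the degree needed for dimension selection can be lowered from order $n$ to anything much larger than $n^{-1/L}$, and no further. The exponent is given by (1) and (2).

Three limitations remain. First, our setting and that of the theorems of LTZ are not nested, since they allow fixed bounded positions. Some distributional assumption is needed at low degree. With constant $\alpha_i$ and symmetric two-point positions, the network is a block model, which is contiguous to an Erdős–Rényi graph below the Kesten–Stigum threshold (Mossel et al., 2015).

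Second, we do not determine the threshold for variances at or above $L^{-1/2}$, where star counts are dominated by hubs. For $L\ge1$ this includes the unit variances simulated by LTZ.

Third, the moment estimator is consistent at almost every parameter, but our posterior statement is only an average over the prior.

---

# Supplementary Material

## A Theoretical Details and Proofs

### A.1 Preliminaries

We write $v(H)$ and $e(H)$ for the numbers of vertices and edges of a graph $H$. Unless called absolute, constants may depend on $\ell$, $q$ and the fixed parameters, but not on $n$.

**Outline of proofs.** Proposition 2 reduces to an interpolation problem for symmetric matrix polynomials. At or above the capacity, the inverse function theorem lets us add dimensions without changing $\Phi_\ell$. Lemmas S1 and S2 turn this equality into a total variation bound for the whole data set. Below the capacity, Lemma S3 lets us test polynomial invariants.

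### A.2 Proofs of the Tree Properties (Propositions 1–3)

**Proof of Proposition 1.** Let $Z_h=(z_{1h},\dots,z_{vh})^\top$. Then
$$
\prod_{ii'\in E(H)}w_{ii'}=\exp\Big(\sum_i\deg(i)\xi_i+\frac12\sum_hZ_h^\top A_HZ_h\Big).
$$
Gaussian integration gives the total mass $t_H$. Under the normalized tilted law, the $\xi_i$ and the $Z_h$ remain independent, with
$$
\xi_i\sim N(\mu+\sigma^2\deg(i),\sigma^2),\qquad Z_h\sim N\big(0,(\theta_h^{-1}I-A_H)^{-1}\big).\tag{3}
$$
The attributes are therefore Gaussian with mean $\mathbf 1\otimes\gamma$ and covariance
$$
I\otimes\Psi+\sum_h(\theta_h^{-1}I-A_H)^{-1}\otimes b_hb_h^\top=\sum_\lambda E_\lambda\otimes F(\lambda).\qquad\square
$$

**Proof of Proposition 2.** We use the dual form of Terracini's tangent space method. Without the tree counts and $\Psi$, the problem concerns secant varieties studied by Abrescia (2008), and the obstruction in Step 2 is of the determinantal type found there. Write $s=s_\ell$, $m=m_\ell$ and $x_h=1/\theta_h$.

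*Step 1: the annihilator of the Jacobian.* Let $\tau_i=(\operatorname{tr}A_T^{2i})_{T\in\mathcal T_\ell}$ for $i\ge1$. By the Vandermonde determinant, these vectors span $\mathcal W_\ell$. Counting closed walks in a tree gives $2\sum_i\deg(i)^2=\operatorname{tr}A_T^2+\operatorname{tr}A_T^4$. Hence
$$
(\log t_T)_T=\mu\tau_1+\frac{\sigma^2}4(\tau_1+\tau_2)+\sum_h\sum_{i\ge1}\frac{\tau_i}{4i\,x_h^{2i}}\ \in\mathcal W_\ell .
$$
The paths with one and two edges show that $\tau_1$ and $\tau_2$ span a space of dimension $\min(2,M_\ell)$.

Represent a linear functional on $\mathcal E_\ell$ by matrices $Q_\lambda\in\mathrm{Sym}_q$ and a vector $\beta\in\mathcal W_\ell$. Put
$$
Q(x)=\sum_{\lambda\in\Lambda_\ell}\frac{Q_\lambda}{x-\lambda},\qquad f(x)=-\frac12\sum_{i\ge1}\langle\beta,\tau_i\rangle x^{-2i-1}.
$$
The series defines a rational function with poles in $\Lambda_\ell$, and the map $\beta\mapsto f$ is injective.

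The functional annihilates the derivatives in $\mu$ and $\sigma^2$ exactly when $\beta\perp\tau_1,\tau_2$. This confines $f$ to a space $\mathcal F$ of dimension $m$. It annihilates the derivatives in $\Psi$ exactly when $\sum_\lambda Q_\lambda$ has zero diagonal. This confines $Q$ to a space $\mathcal Q$ of dimension $sq(q+1)+\binom q2$. The remaining derivatives give
$$
Q(x_h)b_h=0,\qquad b_h^\top Q'(x_h)b_h+f(x_h)=0\qquad(1\le h\le j).\tag{4}
$$
So the corank of the Jacobian is the dimension of the solution space of (4) in $\mathcal Q\times\mathcal F$.

The coefficients of (4) are rational in $(x_h,b_h)_h$. Its rank therefore equals, almost everywhere, its maximum over all real points with $x_h\notin\Lambda_\ell$. Any nonzero $(Q,f)$ violates (4) for a suitable additional pair $(x,b)$. Consequently
$$
r_j<\dim\mathcal E_\ell\quad\Longrightarrow\quad r_j<r_{j+1}.\tag{5}
$$
It remains to show that (4) generically has only the zero solution exactly when $j\ge K_\ell(q)$.

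Put $G(x)=Q(x)\prod_{\lambda\in\Lambda_\ell}(x-\lambda)$. This identifies $\mathcal Q$ with the symmetric matrix polynomials of degree at most $2s$ whose $x^{2s}$ coefficient has zero diagonal. The pair of conditions $Qb=0$, $b^\top Q'b=0$ at a point outside $\Lambda_\ell$ is equivalent to the same pair for $G$.

*Step 2: nonzero solutions when $j<K_\ell(q)$.* Put $t=j-sq$. If $t(q+1)<\binom q2+m$, then (4) has fewer equations than unknowns. Otherwise $0\le t<\varphi(q)$, so $\binom{q-t+1}2>q$.

In the latter case, consider vector polynomials $u$ of degree at most $s$ with $u(x_h)^\top b_h=0$ for all $h$. They form a space of dimension at least $(s+1)q-j=q-t$. Generically no nonzero member has degree below $s$. Indeed, this holds when the $x_h$ are distinct and each coordinate vector occurs $s$ times among the $b_h$.

Let $U(x)$ have $q-t$ independent members as columns. Its $x^s$ coefficient then has full column rank, so the map $S\mapsto G=USU^\top$ is injective on $\mathrm{Sym}_{q-t}$. Every such $G$ satisfies (4) with $f=0$. The zero diagonal requirement imposes only $q$ linear conditions on $S$, so a nonzero solution exists.

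*Step 3: an auxiliary injective map when $j\ge K_\ell(q)$.* If $q=0$, choose $m$ points at which evaluation is injective on $\mathcal F$, and we are done. Assume $q\ge1$. Now $t=j-sq$ satisfies $t\ge\varphi(q)$ and $t(q+1)\ge\binom q2+m$.

First choose $v_1,\dots,v_t\in\mathbb R^q$ so that no nonzero symmetric matrix $C$ with zero diagonal annihilates all of them. If $t\ge q$, any spanning family works. If $t<q$, use $\binom{q-t+1}2\le q$ to choose a $q\times(q-t)$ matrix $U$ whose rows $u_a^\top$ have outer products spanning $\mathrm{Sym}_{q-t}$. Let the $v_i$ be a basis of $\ker U^\top$. Then $Cv_i=0$ for all $i$ gives $C=USU^\top$, and the equations $u_a^\top Su_a=0$ give $S=0$. The required property is open, so we may assume that all coordinates $v_{ia}$ are nonzero.

Fix distinct $\zeta_1,\dots,\zeta_t\notin\Lambda_\ell$. For a rational symmetric matrix function $R$ with no pole at these points, define
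$$
\mathcal L(R)=\big(R(\zeta_i)v_i,\ v_i^\top R'(\zeta_i)v_i\big)_{i\le t}\in\mathbb R^{t(q+1)}.
$$
This map is injective on constant matrices with zero diagonal.

Let $e_1,\dots,e_q$ be the coordinate vectors. The vectors $\mathcal L\big(e_ae_a^\top/(x-x_*)\big)$, with $a\le q$ and $x_*$ outside any given finite set containing the $\zeta_i$, span $\mathbb R^{t(q+1)}$. To see this, note that an orthogonal vector $(g_i,\omega_i)_{i\le t}$ satisfies
$$
\sum_i\frac{g_{ia}v_{ia}}{\zeta_i-x_*}-\sum_i\frac{\omega_iv_{ia}^2}{(\zeta_i-x_*)^2}=0
$$
for every $a$ and infinitely many $x_*$. Uniqueness of partial fractions forces it to vanish.

Since $\binom q2+m\le t(q+1)$, we can successively choose indices $a_1,\dots,a_m$ and distinct points $x_1,\dots,x_m\notin\Lambda_\ell\cup\{\zeta_i\}$ such that $\mathcal L$ is injective on
$$
\mathcal R=\Big\{C+\sum_{h\le m}c_h\frac{e_{a_h}e_{a_h}^\top}{x-x_h}:\ C\in\mathrm{Sym}_q,\ \operatorname{diag}C=0,\ c_h\in\mathbb R\Big\}.
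$$
After a small perturbation of these points, evaluation at $x_1,\dots,x_m$ is also injective on $\mathcal F$, because the evaluation determinant is a nonzero rational function.

*Step 4: a point of full rank.* Since $m\le s$, we can extend the list to $(a_h,x_h)_{h\le sq}$ so that each index occurs $s$ times. Keep the points distinct and outside $\Lambda_\ell\cup\{\zeta_i\}$. Let $D(x)$ be diagonal with entries $D_a(x)=\prod_{h:a_h=a}(x-x_h)$. As the $j$ pairs $(x_h,b_h)$, take
$$
(x_h,e_{a_h})\quad(h\le sq),\qquad\big(\zeta_i,\ D(\zeta_i)^{-1}v_i\big)\quad(i\le t).
$$
Multiply the first $m$ loading vectors by $\epsilon$ and the others by $1/\epsilon$. After rescaling its equations, system (4) converges as $\epsilon\to0$ to
$$
Q(x_h)b_h=0\ \ (h\le j),\qquad f(x_h)=0\ \ (h\le m),\qquad b_h^\top Q'(x_h)b_h=0\ \ (h>m).
$$
Injectivity is an open condition, so it suffices to show that this system has only the zero solution.

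The middle equations give $f=0$. For $a\ne a'$, the entry $G_{aa'}$ is divisible by $D_aD_{a'}$, which has degree $2s$. The entry $G_{aa}$ has degree below $2s$. It vanishes at each $x_h$ with $h\le sq$ and $a_h=a$, and it does so doubly if $h>m$. Therefore $R=D^{-1}GD^{-1}$ belongs to $\mathcal R$.

At $\zeta_i$, the equation $Gb=0$ gives $R(\zeta_i)v_i=0$. The product rule then gives $b^\top G'b=v_i^\top R'(\zeta_i)v_i$, so this also vanishes. Thus $\mathcal L(R)=0$, and hence $R=0$ and $Q=0$. Together with (5), this proves the proposition. $\square$

**Proof of Proposition 3.** From (1) and $m_\ell\le s_\ell$,
$$
(q+1)m_\ell/2\le K_\ell(q)\le(q+1)(s_\ell+1).
$$
There are at most $4^e$ trees with $e$ edges, so $s_\ell$ grows at most exponentially. It remains to show that $M_\ell$ grows at least exponentially. We use a quantitative version of the caterpillar construction of Shearer (1989).

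Take a path on $p$ vertices and attach $n_i$ leaves to vertex $i$. Gaussian elimination on $xI-A_T$, starting with the leaves, gives pivots equal to $x$ and then
$$
g_1(x)=x-n_1/x,\qquad g_i(x)=x-n_i/x-1/g_{i-1}(x).
$$
Fix $\lambda\in[3,4]$. Choose the $n_i$ successively so that $g_i(\lambda)\in[1/2,5/6)$. This is possible with $0\le n_i\le14$, because the value at $n_i=0$ lies in $[1,4]$ and each leaf lowers it by $1/\lambda\in[1/4,1/3]$. The tree has fewer than $15p$ edges. All its pivots at $\lambda$ are positive, so its spectral radius is below $\lambda$.

If $x$ lies strictly between the spectral radius and $\lambda$, then all $g_i(x)$ are positive. Induction gives
$$
g_i(\lambda)-g_i(x)\ge(36/25)^{i-1}(\lambda-x).
$$
The left side is below one, so the spectral radius lies in $[\lambda-(25/36)^{p-1},\lambda)$.

Since $\lambda\in[3,4]$ was arbitrary, $\mathcal T_{15p}$ has at least $(36/25)^{p-1}$ distinct positive spectral radii. One tree for each radius gives a nonsingular triangular submatrix of the multiplicity matrix. Hence $M_{15p}\ge(36/25)^{p-1}$. $\square$

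**Values in Section 3.2.** With $x=\lambda^2$ and zero roots removed, the characteristic polynomials of the trees with one to five edges are as follows.

| Edges | Polynomials |
|---|---|
| 1 | $x-1$ |
| 2 | $x-2$ |
| 3 | $x-3$; $x^2-3x+1$ |
| 4 | $x-4$; $x^2-4x+2$; $(x-1)(x-3)$ |
| 5 | $x-5$; $x^2-5x+3$; $x^2-5x+5$; $(x-1)(x-4)$; $(x-1)(x^2-4x+1)$; $x^3-5x^2+6x-1$ |

Each tree introduces at most one new irreducible factor. In this range, $M_\ell$ is therefore the number of distinct factors and $s_\ell$ is their total degree.

### A.3 Technical Lemmas

Consider a general random graph model with independent node types. Each type determines an attribute vector, and edges are conditionally independent with probabilities determined by their two endpoint types. We allow the type measure to have total mass less than one.

Let $P_V$ be the resulting measure on graphs and attributes with node set $V$. For a graph $H$, let $\chi_H$ be the measure on the attributes of its nodes obtained by weighting the types by $\prod_{ii'\in E(H)}p_{ii'}$. The next lemma uses the Mayer expansion of statistical mechanics.

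**Lemma S1 (Comparison).** *For any two such models,*
$$
\|P_V-P'_V\|\le\exp\Big(\sum_H2^{e(H)}\|\chi_H-\chi'_H\|\Big)-1,
$$
*where the sum is over connected labeled graphs with nonempty vertex set contained in $V$.*

*Proof.* Write each Bernoulli law as $\delta_0+p(\delta_1-\delta_0)$ and expand the product over all pairs. The measure $\chi_H$ factorizes over the components of $H$. For nonempty $S\subset V$, define
$$
\zeta_S=\sum_{H\text{ connected on }S}\chi_H\otimes\bigotimes_{e\in E(H)}(\delta_1-\delta_0)\otimes\bigotimes_{e\in\binom S2\setminus E(H)}\delta_0 .
$$
Then $P_V=\sum_{\mathcal P}\prod_{S\in\mathcal P}\zeta_S$. Here $\mathcal P$ runs over the partitions of $V$, and products place no edges between different blocks.

Substitute $\zeta_S=\zeta'_S+(\zeta_S-\zeta'_S)$ and sum over the blocks that keep the factor $\zeta'_S$. This gives
$$
P_V=\sum_{\mathcal S}\Big(\prod_{S\in\mathcal S}(\zeta_S-\zeta'_S)\Big)P'_{V\setminus\bigcup\mathcal S},
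$$
where $\mathcal S$ runs over families of disjoint nonempty subsets of $V$. The empty family contributes $P'_V$, and every $P'_W$ has norm at most one. Hence
$$
\|P_V-P'_V\|\le\prod_S(1+\|\zeta_S-\zeta'_S\|)-1 .
$$
The claim follows from $\|\delta_1-\delta_0\|=2$. $\square$

**Lemma S2 (Reduction to Trees).** *Let $r\ge1$. Suppose all latent variances of $\eta$ and $\eta'$ are below $1/(6r)$, and that $\nu_T=\nu'_T$ for all $T\in\mathcal T_{r-1}$. Put $\Delta=\sum_T\|\nu_T-\nu'_T\|$, where the sum is over unlabeled trees with $r$ edges. Along any sequence with $nd_n^r\le c$,*
$$
\limsup\|P_\eta-P_{\eta'}\|\le\exp(2^rc\Delta)-1 .
$$

*Proof.* Note that $d_n=O(n^{-1/r})$. In each model, restrict the law of the type $(\xi,z,y)$ to the set
$$
\mathcal U_n=\Big\{(\xi-\mu)^2/\sigma^2+\sum_hz_h^2/\theta_h\le3\log n\Big\}.
$$
This changes the law of the data by at most $n\cdot n^{-3/2+o(1)}=o(1)$.

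For two types in $\mathcal U_n$ we have $w\le n^{3\max_h\theta_h+o(1)}$, and $3\max_h\theta_h<1/(2r)$. So there is $\epsilon>0$ such that, in both models and for large $n$,
$$
\rho_nw\le\bar p,\qquad\text{where}\quad n\bar p=n^{-(1+\epsilon)/(2r)}.
$$
We apply Lemma S1 to the restricted models and split its sum into three parts.

*Graphs with more than $2r$ vertices.* Each contains a spanning tree. By Cayley's formula, their total contribution is at most
$$
2\sum_{v=2r+1}^n\binom nv v^{v-2}(2\bar p)^{v-1}(1+2\bar p)^{\binom v2}
\le2en\sum_{v>2r}(2en\bar p)^{v-1}e^{vn\bar p}=O(n^{-\epsilon}).
$$

*Graphs with at most $2r$ vertices, other than trees with at most $r$ edges.* Here $\theta_h\|A_H\|_{\rm op}<1/3$. Proposition 1 gives $\|\chi_H\|\le\rho_n^{e(H)}t_H$, and likewise for $\chi'_H$. There are finitely many isomorphism classes, and each contributes $O(n^{v(H)}\rho_n^{e(H)})$. This is $O(d_n^{v(H)})=o(1)$ if $H$ contains a cycle. It is $O(nd_n^{r+1})=o(1)$ if $H$ is a tree with more than $r$ edges.

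*Trees with $e\le r$ edges.* Under the tilted law (3), the coordinates $z_{ih}$ of one node are independent and centered, with variances at most $6\theta_h/5$. The variable $\xi_i$ is shifted by a constant. A node therefore lies outside $\mathcal U_n$ with tilted probability at most $n^{-5/4+o(1)}$.

When all types lie in $\mathcal U_n$, the ratio $\prod p_{ii'}/\prod(\rho_nw_{ii'})$ lies in $[1-r\bar p,1]$. Consequently
$$
\|\chi_T-\rho_n^e\nu_T\|\le C\rho_n^e\big(n^{-5/4+o(1)}+\bar p\big)=o(\rho_n^e/n),
$$
and the same holds in the second model. There are at most $n^{e+1}$ copies of $T$, so these errors sum to $o(1)$. The main terms cancel for $e<r$. For $e=r$ they contribute at most $2^rnd_n^r\Delta$. $\square$

**Lemma S3 (Tree Moments).** *Suppose $nd_n^\ell\to\infty$ and $\eta\in\Omega_j(\ell^{-1/2})$. For every $T\in\mathcal T_\ell$ and every polynomial $g$, there is $c>0$ such that*
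$$
U_n(T,g)=\int g\,d\nu_T+O_P(N_n^{-c}).
$$

*Proof.* For $R\ge1$, let $U_n^R$ keep only the summands in which every node satisfies $\xi_i^2+\|z_i\|^2+\|y_i\|^2\le R$. Since $p_{ii'}\le\rho_nw_{ii'}$ and the tilted law is Gaussian,
$$
\mathbb E|U_n-U_n^R|\le Ce^{-cR}.
$$
In the retained summands, $|g|$ and all $w_{ii'}$ are at most $e^{CR}$. Hence
$$
\Big|\mathbb EU_n^R-\int g\,d\nu_T\Big|\le Ce^{-cR}+C\rho_ne^{CR}.
$$
Summands on disjoint node sets are independent. Two copies of $T$ that share $u\ge1$ nodes share at most $u-1$ edges, and there are $O(n^{2v-u})$ such pairs. Therefore
$$
\operatorname{Var}U_n^R\le Ce^{CR}\sum_{u=1}^v\frac1{nd_n^{u-1}}\le\frac{C'e^{CR}}{N_n}.
$$
Take $R$ to be a sufficiently small multiple of $\log N_n$. $\square$

### A.4 Proof of Theorem 1 (Indistinguishable Dimensions)

Write a parameter of dimension $j$ as $(\tilde\eta,u)$, where $\tilde\eta$ has dimension $k_0$ and $u=(\theta_h,b_h)_{k_0<h\le j}$. By Proposition 1,
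$$
\Phi_\ell(\tilde\eta,u)=\Phi_\ell(\tilde\eta)+\psi(u),
$$
where $\psi$ is smooth, takes values in $\mathcal E_\ell$, and tends to zero as $u\to0$.

By Proposition 2, at almost every $\eta_0\in\Omega_{k_0}(\theta_*)$ the differential of $\Phi_\ell$ is onto $\mathcal E_\ell$. Near such a point, $(\Phi_\ell,\omega)$ is a coordinate system for a suitable subset $\omega$ of the original coordinates. This subset includes $\gamma$, because $\Phi_\ell$ does not depend on $\gamma$.

For $\eta$ near $\eta_0$ and small $u$ with positive variances, define $\tilde\eta$ by
$$
\Phi_\ell(\tilde\eta)=\Phi_\ell(\eta)-\psi(u),\qquad\omega(\tilde\eta)=\omega(\eta),
$$
and put $\iota(\eta,u)=(\tilde\eta,u)$. The map $\iota$ is a diffeomorphism onto an open subset of $\Omega_j(\theta_*)$. The parameters $\eta$ and $\eta'=\iota(\eta,u)$ have the same $\gamma$ and the same $\Phi_\ell$. Hence $\nu_T=\nu'_T$ for all $T\in\mathcal T_\ell$.

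*Part (a).* Take $\eta=\eta_0$ and apply Lemma S2 with $r=\ell+1$ and $c$ arbitrarily small. Almost every $\eta_0$ has distinct variances and no zero loading. For a small $u$ with the same properties, so does $\eta'$.

*Part (b).* Pass to a subsequence with $nd_n^{\ell+1}\le c$, and carry out the construction with variances below $\min(\theta_*,\bar\theta)$.

As $(\eta,u)\to(\eta_0,0)$, the masses, means and covariances in Proposition 1 converge to their values at $\eta_0$, for both $\eta$ and $\eta'$. The limiting covariances are positive definite. So the quantity $\Delta$ of Lemma S2 tends to zero.

We can therefore choose a compact box $\mathcal B$ of positive volume in the domain of $\iota$ on which $\exp(2^{\ell+1}c\Delta)\le2$. At each point of $\mathcal B$,
$$
\liminf\{P_\eta(S_n^c)+P_{\eta'}(S_n)\}\ge1-\tfrac12\limsup\|P_\eta-P_{\eta'}\|\ge\tfrac12 .
$$
If $(\eta,u)$ is uniform on $\mathcal B$, then $\eta$ and $\eta'$ have bounded, compactly supported densities. Their laws are thus bounded by constant multiples of $\Pi_{k_0}$ and $\Pi_j$. Fatou's lemma completes the proof. $\square$

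**Proof of Remark 1.** Holding $\Psi$ fixed removes the $q$ diagonal constraints in Step 1 of the proof of Proposition 2. The generic corank in dimension $K_\ell(q)$ is then at most $q$. By the argument for (5), it is zero from dimension $K_\ell(q)+q$ onward.

We may therefore include $\Psi$ in $\omega$. The resulting $\eta$ and $\eta'$ have the same $\gamma$, the same $t_T$ and the same $F(\lambda)-\Psi$. So they give the same weighted law to the predictors $(\gamma+Bz_i)_i$ on each $T\in\mathcal T_\ell$. It follows that $\nu_T=\nu'_T$ for any attribute law driven by these predictors. The proof of Lemma S2 does not use the form of that law. $\square$

### A.5 Proof of Theorem 2 (Consistency up to the Capacity)

The coordinates of $\Phi^\circ$ are rational functions of $(e^\mu,e^{\sigma^2},\Psi,\theta,B)$, and their Jacobian has generic rank $r_j$ in dimension $j$. We use the Jacobian criterion: real rational functions are algebraically independent if and only if their differentials are generically linearly independent.

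Let $j<K_\ell(q)$. Since $r_{j+1}>r_j$, some $r_j+1$ coordinates are algebraically independent in dimension $j+1$. The same coordinates are algebraically dependent in dimension $j$. Let $f_j$ be a nonzero polynomial relation among them there.

Then $f_j(\Phi^\circ)$ is not identically zero in dimension $j+1$. Letting the extra variances tend to zero shows that it is not identically zero in any higher dimension either. Being rational, it is nonzero almost everywhere in each of these dimensions.

Each coordinate of $\hat\Phi^\circ$ is a smooth function of finitely many statistics $U_n(T,g)$ near their limits. Lemma S3 therefore gives
$$
f_i(\hat\Phi^\circ)-f_i(\Phi^\circ)=o_P(1/\log N_n)\qquad\text{for all }i<K_\ell(q).
$$
At almost every parameter of dimension $j$, we have $f_i(\Phi^\circ)\ne0$ for all $i<\min\{j,K_\ell(q)\}$. If $j<K_\ell(q)$, we also have $f_j(\Phi^\circ)=0$. The result follows from the definition of $\hat K$. $\square$

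### A.6 Proof of Theorem 3 (Sharp Threshold)

Let $\mathbb P$ denote the joint law of parameters and data under the prior. For every truncation level,
$$
\mathbb EK^*\le\sum_{h\ge1}\frac1{(\kappa+1)(a+1)^{h-1}}=\frac{1+1/a}{\kappa+1}.\tag{6}
$$
In the untruncated process, the activation probabilities lie in $(0,1)$ and are summable almost surely. So, for each $j$, there is positive probability that exactly the first $j$ columns are active. Since $k\ge k_0+2$, both $\mathbb P(K^*=k_0)$ and $\mathbb P(K^*=k_0+1)$ are bounded away from zero.

Put $I=\mathbf 1\{K^*=k_0\}$ and $p=\Pr(K^*=k_0\mid A,Y)$. The integral in statement 3, multiplied by $\mathbb P(K^*=k_0)$, equals
$$
\mathbb E\{I(1-p)\}=\mathbb E\{p(1-p)\}=\mathbb E(I-p)^2 .
$$

*1 implies 2.* Apply Theorem 2 with $\ell=L$ and take $S_n=\{\hat K=k_0\}$. This works because $k_0<K_L(q)$.

*2 implies 3.* By (6), the laws of $K^*$ are tight. Dominated convergence in each dimension then gives $\mathbb E(I-\mathbf 1_{S_n})^2\to0$. Conditional expectation minimizes mean squared error, so $\mathbb E(I-p)^2\to0$.

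*3 implies 1.* There is nothing to prove if $L=0$. Otherwise take $S_n=\{p>1/2\}$. Then
$$
\mathbb P(I\ne\mathbf 1_{S_n})=\mathbb E\min(p,1-p)\le2\,\mathbb E\{p(1-p)\}\to0 .
$$
So both integrated errors in Theorem 1(b) vanish for $j=k_0+1$. Since $K_{L-1}(q)\le k_0$, that theorem with $\ell=L-1$ forces $nd_n^L\to\infty$. $\square$

### A.7 Proof of Proposition 4 (Failure under a Heavy Penalty)

Let $P^0=\int P_{\eta'}\,d\Pi_0(\eta')$, and fix a compact set $\mathcal C$ of parameters of dimension zero with $\Pi_0(\mathcal C)>0$. For $\eta'\in\mathcal C$, add unused latent positions to the model $P_{\eta'}$, with the same law as under $\eta$.

Apply the chain rule for Kullback–Leibler divergence to the latent variables and data together. The node variables contribute $O(n)$, uniformly over $\mathcal C$. For Bernoulli laws,
$$
\mathrm{KL}(p\,\|\,p')\le(p-p')(\operatorname{logit}p-\operatorname{logit}p').
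$$
Since all $\theta_h<1$, each pair of nodes therefore contributes at most
$$
\rho_n\,\mathbb E_\eta\big[e^{\xi_1+\xi_2}(1+e^{z_1^\top z_2})\,|z_1^\top z_2|\big]=O(\rho_n).
$$
Data processing and convexity give
$$
\mathrm{KL}(P_\eta\,\|\,P^0)\le\sup_{\eta'\in\mathcal C}\mathrm{KL}(P_\eta\,\|\,P_{\eta'})-\log\Pi_0(\mathcal C)=O(n+nd_n)=o(n\log n).
$$

Fix $\epsilon>0$ and let $S_n=\{\Pr(K^*\ge1\mid A,Y)>\epsilon\}$. By Markov's inequality and (6),
$$
\mathbb P(K^*=0)\,P^0(S_n)\le\mathbb P(S_n)\le\frac{1+1/a}{\epsilon\kappa},
$$
and $\mathbb P(K^*=0)\to1$. Applying data processing to the event $S_n$ yields
$$
P_\eta(S_n)\le\frac{\mathrm{KL}(P_\eta\,\|\,P^0)+\log2}{\log\{1/P^0(S_n)\}}\longrightarrow0 .\qquad\square
$$
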